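\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sig}{sig}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mr}{\mathcal{M}_{\le r}}
\newcommand{\MT}{\mathcal{M}^{T}_{\le\mathbf r}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
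\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Tan}{\mathrm{T}}
\newcommand{\Jet}{\mathrm{J}}
\newcommand{\imp}[2]{\textup{``}$#1\Rightarrow#2$\textup{''}}

\title{Tangent sets of every order to determinantal varieties\\ and sharp transfer of stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal varieties are the feasible regions of low-rank optimization. Yang, Gao and Yuan computed their tangent sets up to order two, and showed that the Burer--Monteiro parameterization sends fourth-order stationary points to second-order ones. In this work, we remove the restriction on the order from both results. We give closed-form tangent sets of every order for low-rank matrices, symmetric matrices, positive semidefinite matrices and tree tensor formats, together with an intersection rule. For an arbitrary smooth parameterization, we prove that stationarity of order $\nu k$ is mapped to stationarity of order $k$ for all $k$ if and only if arcs can be lifted, to any finite order, after a power substitution of degree at most $\nu$. We then determine the exact order required by the standard factorizations. It is $2k$ for Burer--Monteiro at rank-deficient points, and for $LR^\top$ at balanced rank-deficient points. At the remaining rank-deficient points of $LR^\top$, no order suffices when $k\ge2$. At a balanced point of a tree tensor network it is $\nu k$, where $\nu$ is the largest number of cores connected by rank-deficient edges. These results answer the three questions on higher-order stationarity raised by Yang, Gao and Yuan.
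\end{abstract}

\tableofcontents

\section{Introduction}

Many models for matrix data confine the unknown to the \emph{determinantal variety}
\[
\Mr:=\{X\in\R^{m\times n}\mid\rank(X)\le r\},\qquad 1\le r\le\min\{m,n\},
\]
or to a symmetric, positive semidefinite (PSD) or tensor analogue. These sets are typically singular at rank-deficient points. Yang, Gao and Yuan~\cite{YGY} recently described all of them to second order. Two problems call for a description to arbitrary order.

\paragraph{Optimality conditions over low-rank sets.}
Let $\M$ be one of these sets, and consider
\begin{equation}\label{eq:P}\tag{P}
\min_{X\in\M}\ f(X).
\end{equation}
When the first- and second-order tests are inconclusive, one expands $f$ further along feasible curves. To do so, one must know which polynomials of degree $k$ approximate such curves. This is the information contained in the tangent set of order $k$.

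\paragraph{Optimization through a factorization.}
In computations one often writes $\M=\phi(\Mb)$, for instance with $\phi(R)=RR^\top$ or $\phi(L,R)=LR^\top$, and solves
\begin{equation}\label{eq:PM}\tag{P-M}
\min_{Y\in\Mb}\ f(\phi(Y)).
\end{equation}
The parameterization satisfies \imp{p}{k} at $Y$ if, for every $f$, stationarity of order $p$ of $Y$ in~\eqref{eq:PM} implies stationarity of order $k$ of $\phi(Y)$ in~\eqref{eq:P}. The least such $p$ measures how much the factorization can flatten a descent direction.

\subsection{Related work and main challenges}

\paragraph{Tangent sets to low-rank sets.}
The tangent cone to $\Mr$ is given in~\cite{CAVD,SU}, and those to the tensor train (TT) and Tucker varieties in~\cite{Kut,GPY}. For the second-order tangent set to the PSD cone, see~\cite{BS}. The most complete results are in~\cite[\S\S3--4]{YGY}, which covers orders one and two for rectangular, symmetric and PSD matrices, hierarchical Tucker (HT) tensors, and intersections with further constraints. The derivation there uses directional derivatives of singular values and eigenvalues, whose formulas gain a new layer of index partitions with each order.

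Our approach uses classical tools from other areas. Docampo~\cite{Doc} studied arcs on determinantal varieties through the Smith form. The exponents in that form are determined by ranks of block Toeplitz matrices~\cite{VDDV}, and in the symmetric case they carry signs, known as the sign characteristic~\cite{GLR}.

\paragraph{Stationarity under parameterization.}
Levin, Kileel and Boumal~\cite{LKB25} developed the theory of \imp{1}{1} and \imp{2}{1}. The latter holds everywhere for the Burer--Monteiro (BM) parameterization $RR^\top$ of~\cite{BM} and for $LR^\top$; see also~\cite{HLB}. It fails for the Tucker and TT formats~\cite[Example~3.14]{LKB23}. The property \imp{2}{2} is characterized in~\cite[Theorem~3]{YGY}. Habib, Musat and Boumal~\cite{HMB} proved \imp{4}{2} for the parameterization of the simplex by the sphere. Building on their idea, \cite[Theorem~6]{YGY} proves \imp{4}{2} for BM with affine constraints under the linear independence constraint qualification (LICQ). Degenerate saddle points of tensor factorizations are studied for least-squares objectives in~\cite{FG,FWBH}.

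Three questions are posed in~\cite[\S10]{YGY}: whether BM satisfies \imp{2k}{k} for all $k$; whether $LR^\top$ satisfies \imp{4}{2} when $\rank(L)=\rank(R)=\rank(LR^\top)<r$; and what holds for tensors. The known proof for $k=2$ matches coefficients one at a time and relies on the second-order formula. For tensors, even the correct order has to be found, because the rank conditions on different edges interact.

\subsection{Contributions}

\noindent\textbf{I. Tangent sets of every order.}
Theorem~\ref{thm:matrix} gives the tangent set of order $k$ to $\Mr$ in closed form, for every $k$. It also shows that each element comes from an analytic curve in the variety. Propositions~\ref{pro:sym} and~\ref{pro:tensor} do the same for symmetric matrices, PSD matrices and all tree tensor formats, and Theorem~\ref{thm:cap} is the intersection rule. The cases $k\le2$ recover~\cite[Propositions~1--4]{YGY}.

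\medskip
\noindent\textbf{II. Sharp transfer of stationarity.}
Theorem~\ref{thm:lift} gives a necessary and sufficient condition for an arbitrary smooth parameterization to satisfy \imp{\nu k}{k} for all $k$. Theorems~\ref{thm:BM}, \ref{thm:tree} and~\ref{thm:LR} answer the three questions above, with matching lower bounds; see Table~\ref{tab:orders}. The upper bounds $2k$ and $\nu(X)k$ persist under nonlinear constraints of constant rank, and under arbitrary closed semialgebraic constraints. In particular, \cite[Theorem~6]{YGY} is a special case of Theorem~\ref{thm:BM}.

\begin{table}[htbp]
\centering\small
\caption{The least $p$ for which \imp{p}{k} holds. The tensor rows refer to balanced points and admissible ranks (section~\ref{sec:tree}).}
\label{tab:orders}
\smallskip
\begin{tabular}{llll}
\toprule
Format & Point & Previously known & Least $p$\\
\midrule
$RR^\top$ & $\rank(R)<r$ & $k=1,2$ & $2k$\\
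$LR^\top$ & rank-deficient, balanced & $k=1$ & $2k$\\
$LR^\top$ & not balanced & $k=1$ & none exists for $k\ge2$\\
Tucker & $j$ deficient modes & \imp{2}{1} can fail & $(j+1)k$\\
TT & longest run of deficient edges is $j$ & \imp{2}{1} can fail & $(j+1)k$\\
Any tree & any ranks & & $\nu(X)k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the terminology. Sections~\ref{sec:matrix} and~\ref{sec:structured} compute the tangent sets. Section~\ref{sec:general} treats general parameterizations, and section~\ref{sec:sharp} the standard factorizations. Section~\ref{sec:conclusion} lists open problems. The two longest proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}
The letters $\E$ and $\W$ denote Euclidean spaces. We write $X^\dagger$ for the Moore--Penrose inverse. If $U$ has orthonormal columns, then $[U\ U_\bot]$ is an orthogonal matrix. The set of symmetric $n\times n$ matrices of rank at most $r$ is $\Sy_{\le r}(n)$, and $\Sy^+_{\le r}(n)$ is its PSD part. The signature $\sig(H)$ of a symmetric matrix is the number of positive eigenvalues minus the number of negative ones.

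Smooth means $C^\infty$, and analytic means real analytic. Curves are defined near $t=0$. A smooth curve is \emph{flat} if its Taylor series at $0$ vanishes. Objective functions are twice continuously differentiable.

\subsection{Tangent sets, arcs and stationarity}
Let $X\in\X\subseteq\E$ and $k\ge1$. The \emph{tangent set of order $k$} is
\[
\Tan^k_\X(X;\eta_1,\dots,\eta_{k-1}):=\Big\{\eta_k\ \Big|\ \exists\,t_i\downarrow0:\ \dist\Big(X+\sum_{j=1}^k\frac{t_i^j}{j!}\eta_j,\ \X\Big)=o(t_i^k)\Big\}.
\]
For $k=1$ and $k=2$, these are the Bouligand tangent cone and the second-order tangent set. A \emph{$k$-jet} at $X$ is a polynomial
\begin{equation}\label{eq:jet}
\gamma(t)=X_0+tX_1+\dots+t^kX_k,\qquad X_0=X,\quad X_j=\eta_j/j!.
\end{equation}
It is \emph{tangent} to $\X$ if $\eta_k\in\Tan^k_\X(X;\eta_1,\dots,\eta_{k-1})$, and $\Jet^k_\X(X)$ denotes the set of tangent $k$-jets. The $0$-jet $X$ counts as tangent. Truncations of tangent jets are tangent.

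An \emph{arc} in $\X$ at $X$ is a smooth curve $\gamma$ in $\E$ with $\gamma(0)=X$ and $\gamma(t)\in\X$ for small $t\ge0$. Its $k$-jet, that is, its Taylor polynomial of degree $k$, is tangent to $\X$.

\begin{definition}\label{def:stat}
The point $X$ is \emph{$k$-th-order stationary} for $f$ on $\X$ if
\begin{equation}\label{eq:stat}
\liminf_{t\downarrow0}\ t^{-k}\big(f(\gamma(t))-f(X)\big)\ge0
\end{equation}
for every arc $\gamma$ in $\X$ at $X$.
\end{definition}

On a manifold this is the notion used in~\cite[\S7.2]{YGY}; see also~\cite{CGT,LKB25}. It implies stationarity of each lower order. Since $f$ is locally Lipschitz, \eqref{eq:stat} depends only on the $k$-jet of $\gamma$.

The usual second-order stationarity~\cite[\S5.1]{YGY} requires $\langle\nabla f(X),\eta\rangle\ge0$ for all $\eta\in\Tan^1_\X(X)$ and, in case of equality, $\langle\nabla f(X),\zeta\rangle+\langle\eta,\nabla^2f(X)[\eta]\rangle\ge0$ for all $\zeta\in\Tan^2_\X(X;\eta)$. By Taylor's formula, this is~\eqref{eq:stat} for all tangent $k$-jets with $k=1,2$. The two notions therefore agree whenever every tangent jet is the jet of an arc. We shall prove that this is so for all the low-rank sets.

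\subsection{Normal forms of analytic matrices}
We use two classical facts, with the convention $t^\infty:=0$. The first is the Smith form over the ring of convergent power series. Every analytic curve $\gamma$ in $\R^{m\times n}$ can be written as
\begin{equation}\label{eq:smith}
\gamma(t)=P(t)\Diag(t^{a_1},t^{a_2},\dots)\,Q(t)^\top,\qquad 0\le a_1\le a_2\le\dots\le\infty.
\end{equation}
Here $P$ and $Q$ are analytic and invertible, the middle factor has size $m\times n$, and the finite $a_i$ are integers.

The second is Rellich's theorem~\cite{Rel}: an analytic curve of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors $u_i$. Hence
\begin{equation}\label{eq:rellich}
\gamma(t)=\sum_{i=1}^n\varepsilon_i\,t^{a_i}w_i(t)^2\,u_i(t)u_i(t)^\top,\qquad\varepsilon_i=\pm1,\quad w_i(0)>0,
\end{equation}
with analytic $w_i$ and non-decreasing $a_i$. This is a particular decomposition of the form~\eqref{eq:smith}.

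\section{Tangent sets of arbitrary order}\label{sec:matrix}

By~\eqref{eq:smith}, the $i$-th singular value of $\gamma(t)$ is comparable to $t^{a_i}$ as $t\downarrow0$. Tangency therefore depends only on how many exponents are at most $k$. We first express this number through the coefficients of the jet.

\subsection{Block Hankel matrices of a jet}
Given a $k$-jet~\eqref{eq:jet} in $\R^{m\times n}$, put $X_j:=0$ for $j<0$, and define
\[
H_j:=(X_{\alpha+\beta-j})_{0\le\alpha,\beta\le j},\qquad\rho_j:=\rank(H_j)-\rank(H_{j-1})\qquad(0\le j\le k),
\]
where $H_{-1}$ is empty. Split off the last block row and column of $H_k$:
\begin{equation}\label{eq:ABC}
H_k=\begin{bmatrix}A&B\\C&X_k\end{bmatrix},\quad
A=\begin{bmatrix}0_{m\times n}&0\\0&H_{k-2}\end{bmatrix},\quad
B=\begin{bmatrix}X_0\\\vdots\\X_{k-1}\end{bmatrix},\quad
C=[X_0\ \cdots\ X_{k-1}].
\end{equation}
Let $B_1:=(I-AA^\dagger)B$ and $C_1:=C(I-A^\dagger A)$. Let $U$ and $V$ be orthonormal bases of $\range(C_1)$ and $\range(B_1^\top)$, and let $\ell:=\rho_{k-1}$. None of $A,B,C,U,V,\ell$ involves $X_k$.

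Part~(i) of the next lemma is classical~\cite{VDDV}, and part~(ii) specializes a rank formula for bordered matrices~\cite{MS}. We include the proof because it is used again in the symmetric case.

\begin{lemma}\label{lem:hankel}
\begin{itemize}
\item[\textup{(i)}] For any decomposition~\eqref{eq:smith} of $\gamma$ and any $j\le k$, we have $\rho_j=\#\{i\mid a_i\le j\}$.
\item[\textup{(ii)}] Both $U$ and $V$ have $\ell$ columns, and $\rho_k=\ell+\rank\big(U_\bot^\top(X_k-CA^\dagger B)V_\bot\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $u(t)=\sum_{\beta=0}^ju_\beta t^{j-\beta}$ and $\alpha\le j$, the coefficient of $t^\alpha$ in $\gamma u$ is $\sum_\beta X_{\alpha+\beta-j}u_\beta$. Thus $H_j$ represents multiplication by $\gamma$ on vector polynomials modulo $t^{j+1}$. Multiplication by $P$ or $Q^\top$ is invertible there. Hence $\rank(H_j)=\sum_i\max\{j+1-a_i,0\}$, and we take differences.

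(ii) Up to a zero block column or row, both $[A\ B]$ and $[A^\top\ C^\top]^\top$ equal $H_{k-1}$. Consequently $\rank(B_1)=\rank(C_1)=\rank(H_{k-1})-\rank(A)=\ell$. With $Z:=X_k-CA^\dagger B$, we have
\begin{equation}\label{eq:elim}
\begin{bmatrix}I&0\\-CA^\dagger&I\end{bmatrix}H_k\begin{bmatrix}I&-A^\dagger B\\0&I\end{bmatrix}=\begin{bmatrix}A&B_1\\C_1&Z\end{bmatrix}.
\end{equation}
The columns of $B_1$ are orthogonal to those of $A$, and the rows of $C_1$ are orthogonal to those of $A$. So the invertible part $A_0$ of $A$ splits off as a direct summand. Row operations with $B_1$ and column operations with $C_1$ then remove all of $Z$ except $U_\bot^\top ZV_\bot$. Up to zero rows and columns, $H_k$ is therefore equivalent to
\begin{equation}\label{eq:directsum}
A_0\oplus\begin{bmatrix}0&I_\ell\\I_\ell&0\end{bmatrix}\oplus U_\bot^\top ZV_\bot .
\end{equation}
Subtracting $\rank(H_{k-1})=\rank(A)+\ell$ from its rank gives the claim.
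\end{proof}

\subsection{Tangent sets to \texorpdfstring{$\Mr$}{the matrix variety}}

\begin{theorem}[Tangent sets of every order]\label{thm:matrix}
Let $X\in\Mr$ and $k\ge1$. For a $k$-jet $\gamma$ at $X$, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\gamma$ is tangent to $\Mr$;
\item[\textup{(ii)}] $\rank(H_k)-\rank(H_{k-1})\le r$;
\item[\textup{(iii)}] $\gamma$ is the $k$-jet of an analytic arc in $\Mr$.
\end{itemize}
Moreover, suppose that $\eta_1,\dots,\eta_{k-1}$ define a tangent $(k-1)$-jet. Then $\ell\le r$, and
\begin{equation}\label{eq:Tk}
\Tan^k_{\Mr}(X;\eta_1,\dots,\eta_{k-1})=\left\{k!\,CA^\dagger B+[U\ U_\bot]\begin{bmatrix}W_1&W_2\\W_3&J\end{bmatrix}[V\ V_\bot]^\top\ \middle|\ \rank(J)\le r-\ell\right\},
\end{equation}
where $J\in\R^{(m-\ell)\times(n-\ell)}$ and the blocks $W_1,W_2,W_3$ are arbitrary.
\end{theorem}
\begin{proof}
Write $\gamma$ as in~\eqref{eq:smith}. If (ii) fails, then $a_{r+1}\le k$ by Lemma~\ref{lem:hankel}(i). Hence $\dist(\gamma(t),\Mr)\ge\sigma_{r+1}(\gamma(t))\ge\kappa t^k$ for some $\kappa>0$ and all small $t>0$, so (i) fails. If (ii) holds, replace by zero every entry $t^{a_i}$ in~\eqref{eq:smith} with $a_i>k$. This gives an analytic curve of rank at most $r$ with the same $k$-jet, which is (iii). Clearly (iii) implies (i). Formula~\eqref{eq:Tk} follows from (ii) and Lemma~\ref{lem:hankel}(ii), since $\eta_k=k!\,X_k$.
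\end{proof}

For $k=1$ we have $A=0$, and~\eqref{eq:Tk} is the tangent cone. For $k=2$ the offset is $2\eta_1X^\dagger\eta_1$, and $U$ spans $\range(X)+\range(\eta_1(I-X^\dagger X))$. This is~\cite[Proposition~1]{YGY}. For $k=3$ the offset is
\[
6\begin{bmatrix}\eta_1&\tfrac12\eta_2\end{bmatrix}\begin{bmatrix}0&X\\X&\eta_1\end{bmatrix}^\dagger\begin{bmatrix}\eta_1\\\tfrac12\eta_2\end{bmatrix}.
\]
At every order, the tangent set is a translate of the tangent cone to $\Mr$ at the rank-$\ell$ matrix $UV^\top$.

\section{Extensions to structured low-rank sets}\label{sec:structured}

\subsection{Symmetric and positive semidefinite matrices}
For a jet with symmetric coefficients, $H_k$ is symmetric and $C=B^\top$, so we take $V=U$.

\begin{proposition}\label{pro:sym}
Let $\M$ be $\Sy_{\le r}(n)$ or $\Sy^+_{\le r}(n)$, and let $X\in\M$. Every jet tangent to $\M$ at $X$ is the jet of an analytic arc in $\M$. If $\eta_1,\dots,\eta_{k-1}$ define a tangent $(k-1)$-jet, then
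\[
\Tan^k_\M(X;\eta_1,\dots,\eta_{k-1})=\left\{k!\,B^\top A^\dagger B+[U\ U_\bot]\begin{bmatrix}W_1&W_2\\W_2^\top&J\end{bmatrix}[U\ U_\bot]^\top\right\}.
\]
Here $W_1$ is symmetric, $W_2$ is arbitrary, and $J$ ranges over $\Sy_{\le r-\ell}(n-\ell)$ or $\Sy^+_{\le r-\ell}(n-\ell)$, respectively.
\end{proposition}
\begin{proof}
Write a symmetric $k$-jet $\gamma$ as in~\eqref{eq:rellich}. If it is tangent to $\M$, then $\rho_k\le r$ by Theorem~\ref{thm:matrix}. In the PSD case, also $\varepsilon_i=1$ whenever $a_i\le k$, because the modulus of a negative eigenvalue is a lower bound for the distance to $\M$. Conversely, under these conditions, deleting the terms with $a_i>k$ gives an analytic arc in $\M$ with $k$-jet $\gamma$. This proves the first claim. Together with Lemma~\ref{lem:hankel}(ii), it also proves the formula for $\Sy_{\le r}(n)$.

In the PSD case, tangency of the $(k-1)$-jet already forces $\varepsilon_i=1$ for $a_i<k$. Let $J:=U_\bot^\top(X_k-B^\top A^\dagger B)U_\bot$. By Lemma~\ref{lem:hankel}, $\rank(J)=\#\{i\mid a_i=k\}$. It therefore suffices to show that
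\begin{equation}\label{eq:sig}
\sig(J)=\sum_{i:\,a_i=k}\varepsilon_i .
\end{equation}
The matrix $H_j$ represents the bilinear form that sends $(u,v)$ to the coefficient of $t^j$ in $u^\top\gamma v$, on vector polynomials modulo $t^{j+1}$. By~\eqref{eq:rellich}, this form is congruent to the direct sum of the corresponding forms for the scalars $\varepsilon_it^{a_i}$. For $a_i\le j$, such a form is $\varepsilon_i$ times an anti-identity matrix of size $j+1-a_i$, padded with zeros; otherwise it is zero. Hence $\sig(H_j)$ is the sum of the $\varepsilon_i$ for which $j-a_i$ is even and nonnegative. The right-hand side of~\eqref{eq:sig} thus equals $\sig(H_k)-\sig(H_{k-2})$.

On the other hand, the reduction~\eqref{eq:elim}--\eqref{eq:directsum} can now be carried out by congruences. It gives $\sig(H_k)=\sig(H_{k-2})+\sig(J)$, which proves~\eqref{eq:sig}.
\end{proof}

\subsection{Tangent sets to tensor varieties}\label{sec:tensorsets}
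Let $T$ be a tree with root $o$ and at least two vertices, and let $\mathrm{ch}(v)$ be the set of children of $v$. Give each vertex a dimension $n_v\ge1$, and define
\[
\E_v:=\R^{n_v}\otimes\bigotimes_{u\in\mathrm{ch}(v)}\E_u,\qquad\E:=\E_o .
\]
For $v\ne o$, the unfolding $X_{(v)}$ of a tensor $X\in\E$ has its rows indexed by the modes in $\E_v$ and its columns by the other modes. Given integers $r_v\ge1$, set
\[
\MT:=\{X\in\E\mid\rank(X_{(v)})\le r_v\ \text{for all}\ v\ne o\}.
\]
A single edge gives $\Mr$, a path gives the TT variety, and a star with $n_o=1$ gives the Tucker variety. A binary tree with $n_v=1$ at the inner vertices gives the HT variety. We refer to $\Mr$, $\Sy_{\le r}(n)$, $\Sy^+_{\le r}(n)$ and $\MT$ as the \emph{low-rank sets}.

\begin{proposition}\label{pro:tensor}
A $k$-jet $\gamma$ at $X\in\MT$ is tangent to $\MT$ if and only if, for each $v\ne o$, its unfolding $\gamma_{(v)}$ is tangent to the matrices of rank at most $r_v$. In that case it is the $k$-jet of an analytic arc in $\MT$. Thus the tangent set of order $k$ to $\MT$ is the intersection of the tensorized sets~\eqref{eq:Tk}.
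\end{proposition}
\begin{proof}
Necessity is clear, since unfolding is an isometry. For sufficiency, we use an analytic version of Grasedyck's root-to-leaves truncation~\cite{Gra}. Write $\gamma_{(v)}$ as in~\eqref{eq:smith}, and let $\rho\le r_v$ be the number of exponents that are at most $k$. Let $\Omega_v(t):=P(t)\Diag(I_\rho,0)P(t)^{-1}$ act on $\E$ through the factor $\E_v$. Then $\Omega_v\gamma-\gamma=O(t^{k+1})$.

Apply all the $\Omega_v$ to $\gamma$, treating each vertex before its descendants. By telescoping, the result is an analytic curve equal to $\gamma+O(t^{k+1})$. Just after $\Omega_v$ is applied, the $v$-unfolding has rank at most $r_v$. Every later operator acts either inside $\E_v$ or only on the other modes. It multiplies this unfolding from one side, and so does not increase its rank.
\end{proof}

\subsection{Tangent sets to intersections}

\begin{theorem}[Intersection rule]\label{thm:cap}
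Let $\M$ be a low-rank set, let $\K$ be closed, and let $X\in\M\cap\K$. Suppose that, for some $\kappa>0$, we have $\dist(Z,\M\cap\K)\le\kappa\dist(Z,\K)$ for all $Z\in\M$ near $X$. Then
\[
\Jet^k_{\M\cap\K}(X)=\Jet^k_\M(X)\cap\Jet^k_\K(X)\qquad\text{for every}\ k\ge1 .
\]
\end{theorem}
\begin{proof}
The inclusion ``$\subseteq$'' is immediate. Let $\gamma$ belong to the right-hand side, with $\dist(\gamma(t_i),\K)=o(t_i^k)$. By the preceding results, $\gamma$ is the $k$-jet of an arc $\beta$ in $\M$. Hence
\[
\dist(\gamma(t_i),\M\cap\K)\le\|\gamma(t_i)-\beta(t_i)\|+\kappa\dist(\beta(t_i),\K)=o(t_i^k).\qedhere
\]
\end{proof}

The hypothesis holds under~\cite[Assumption~2]{YGY}, which is shown there to imply subtransversality of $\M$ and $\K$. Theorem~\ref{thm:cap} therefore applies to the affine, spherical, oblique and hyperbolic constraints on $\Mr$ treated in that paper. It also allows $\K$ to involve inequalities.

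\section{Arcs and optimization landscapes}\label{sec:general}

Let $\phi:\W\to\E$ be smooth, let $\Mb\subseteq\W$, and let $\M:=\phi(\Mb)$. Fix $Y\in\Mb$ and $X:=\phi(Y)$. We do not require $\Mb$ to be a manifold. The property \imp{p}{k} at $Y$ refers to Definition~\ref{def:stat} on both sets.

\subsection{A necessary and sufficient condition}
The substitution $t=\tau^2$ underlies the proofs of \imp{4}{2} in~\cite{HMB,YGY}, and power substitutions are a familiar device for lifting curves over invariants~\cite{LMR}. The next theorem shows that they are the only possible reason for a bound that is linear in $k$.

\begin{theorem}\label{thm:lift}
For an integer $\nu\ge1$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every arc $\gamma$ in $\M$ at $X$ and every integer $N\ge1$, there exist $\mu\in\{1,\dots,\nu\}$ and an arc $c$ in $\Mb$ at $Y$ such that
\begin{equation}\label{eq:lift}
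\phi(c(\tau))=\gamma(\tau^\mu)+o(\tau^{\mu N})\qquad\text{as}\ \tau\downarrow0 .
\end{equation}
\item[\textup{(ii)}] \imp{\nu k}{k} holds at $Y$ for every $k\ge1$.
\item[\textup{(iii)}] For all sufficiently large $k$, \imp{(\nu+1)k-1}{k} holds at $Y$ for polynomial objectives.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i), and let $Y$ be stationary of order $\nu k$. Given an arc $\gamma$, choose $\mu$ and $c$ for $N=k$. Then $f(\gamma(\tau^\mu))=f(\phi(c(\tau)))+o(\tau^{\mu k})$, and $Y$ is stationary of order $\mu k$. This gives~\eqref{eq:stat}, and hence (ii). Next, (ii) implies (iii) because $(\nu+1)k-1\ge\nu k$. For the remaining implication, see Appendix~\ref{app:lift}.
\end{proof}

\begin{remark}
Let $p_k$ be the least $p\ge1$ for which \imp{p}{k} holds at $Y$. The equivalence of (ii) and (iii) shows that $\sup_kp_k/k$ is always an integer or $+\infty$. Note that Theorem~\ref{thm:lift} concerns all orders at once. It complements the characterization of the single property \imp{2}{2} in~\cite[Theorem~3]{YGY}, and does not contain it.
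\end{remark}

Lower bounds for each individual $k$ will come from the following test.

\begin{lemma}\label{lem:lower}
Let $g$ be a smooth real function near $X$. Suppose that $g(\phi(c(\tau)))=O(\tau^\nu)$ for every arc $c$ in $\Mb$ at $Y$, where $\nu\ge1$. Suppose also that $\mathrm Dg_X[\gamma'(0)]>0$ for some arc $\gamma$ in $\M$ at $X$. Then \imp{p}{k} fails at $Y$, for a polynomial objective, whenever $p<\nu k$.
\end{lemma}
\begin{proof}
Both hypotheses persist if $g$ is replaced by its Taylor polynomial of degree $\nu$ at $X$. Put $f:=-g^k$, so that $f(X)=0$. Then $f(\phi(c(\tau)))=O(\tau^{\nu k})$ for every arc $c$, whereas $f(\gamma(t))=-\kappa t^k+o(t^k)$ with $\kappa>0$.
\end{proof}

\begin{remark}\label{rem:universal}
Suppose that $\Mb$ is a manifold and that the velocities of arcs in $\M$ at $X$ do not form a linear space. Then some velocity lies outside the image of the tangent space of $\Mb$ under $\mathrm D\phi_Y$, and Lemma~\ref{lem:lower} applies with $\nu=2$ and an affine $g$. This covers all rank-deficient points of $\Sy^+_{\le r}(n)$, and of $\Mr$ when $r<\min\{m,n\}$. At such points, \emph{no} parameterization by a manifold satisfies \imp{p}{k} with $p<2k$.
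\end{remark}

\subsection{Additional constraints}
For the factorizations below, $\Mb=\W$, and we shall verify an exact lifting property:
\begin{equation}\label{eq:EL}\tag{EL}
\begin{gathered}
\text{for every analytic arc $\gamma$ in $\M$ at $X$, there is an analytic curve $c$}\\
\text{with $c(0)=Y$ and $\phi(c(\tau))=\gamma(\tau^\nu)$.}
\end{gathered}
\end{equation}
Exactness allows a further constraint $\K\ni X$ of either of two kinds.

\begin{assumption}\label{ass:K}
At least one of the following holds:
\begin{itemize}
\item[(a)] $\K$ is closed and semialgebraic, for example $\K=\E$;
\item[(b)] $\K=h^{-1}(0)$, where $h$ is smooth and $\mathrm D(h\circ\phi)$ has constant rank near $Y$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{pro:constraints}
Let $\M=\phi(\W)$ be a low-rank set. Under~\eqref{eq:EL} and Assumption~\ref{ass:K}, the parameterization $(\phi^{-1}(\K),\phi)$ of $\M\cap\K$ satisfies \imp{\nu k}{k} at $Y$ for every $k$. In case \textup{(b)}, stationarity of $Y$ of order $\nu k$ even implies~\eqref{eq:stat} for every $\gamma\in\Jet^k_{\M\cap\K}(X)$.
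\end{proposition}
\begin{proof}
Let $\gamma$ be an arc in $\M\cap\K$ at $X$ in case (a), and a tangent $k$-jet in case (b). As in the proof of Theorem~\ref{thm:lift}, it suffices to find an arc $c$ in $\phi^{-1}(\K)$ at $Y$ with $\phi(c(\tau))=\gamma(\tau^\nu)+O(\tau^{\nu(k+1)})$.

(a) A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomials $g_i$~\cite[Theorem~2.7.2]{BCR}. One such subset of $\M\cap\K$ contains $\gamma(t)$ along a sequence $t\downarrow0$. Let $\hat\gamma$ be the Taylor series of $\gamma$. Then each series $g_i(\hat\gamma)$ either vanishes or has a positive leading coefficient.

Artin's theorem~\cite{Art} states that a formal power series solution of a system of real analytic equations agrees, to any prescribed order, with a convergent solution. We apply it to those equations $g_i=0$ that $\hat\gamma$ satisfies. We prescribe an order exceeding $k$ and the orders of all the nonzero series $g_i(\hat\gamma)$. The result is an analytic arc $\beta$ in $\M\cap\K$ with the same $k$-jet as $\gamma$. Its lift from~\eqref{eq:EL} lies in $\phi^{-1}(\K)$ for small $\tau\ge0$.

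(b) By sections~\ref{sec:matrix} and~\ref{sec:structured}, $\gamma$ is the $k$-jet of an analytic arc $\beta$ in $\M$. Let $c_0$ be its lift from~\eqref{eq:EL}. The smooth curve $h\circ\beta$ is $o(t^k)$ along a sequence, so it is $O(t^{k+1})$. By the constant rank theorem, there is a smooth mapping $\pi$ from a neighborhood of $Y$ into $\phi^{-1}(\K)$ with $\|\pi(Y')-Y'\|=O(\|h(\phi(Y'))\|)$. Indeed, in coordinates where $h\circ\phi$ is $(u,v)\mapsto(u,0)$, take $\pi(u,v):=(0,v)$. The arc $c:=\pi\circ c_0$ has the required property.
\end{proof}

\section{Exact orders for low-rank factorizations}\label{sec:sharp}

\subsection{The Burer--Monteiro parameterization}
Let $\phi(R)=RR^\top$ on $\R^{n\times r}$, so that $\M=\Sy^+_{\le r}(n)$.

\begin{theorem}\label{thm:BM}
Let $X=RR^\top\in\K$, and let Assumption~\ref{ass:K} hold at $R$. Consider the parameterization $(\phi^{-1}(\K),\phi)$ of $\Sy^+_{\le r}(n)\cap\K$, and let $k\ge1$.
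\begin{itemize}
\item[\textup{(i)}] \imp{2k}{k} holds at $R$. If $\rank(R)=r$, then \imp{k}{k} holds.
\item[\textup{(ii)}] Let $\rank(R)<r$. Suppose that there is no constraint, or that $\K=h^{-1}(0)$ with $h$ smooth and $\mathrm D(h\circ\phi)_R$ surjective. Then \imp{p}{k} holds at $R$ if and only if $p\ge2k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Write an analytic arc $\gamma$ in $\M$ at $X$ as in~\eqref{eq:rellich}. Then $a_i=\infty$ for $i>r$, and $\varepsilon_i=1$ whenever $a_i$ is finite. Let $c_0(\tau)$ have the columns $\tau^{a_i}w_i(\tau^2)u_i(\tau^2)$ for $i\le r$, so that $\phi(c_0(\tau))=\gamma(\tau^2)$. Since $c_0(0)c_0(0)^\top=RR^\top$, there is an orthogonal matrix $Q$ with $c_0(0)Q=R$. The curve $c_0Q$ proves~\eqref{eq:EL} with $\nu=2$. If $\rank(R)=r$, then $a_1=\dots=a_r=0$, and the columns $w_i(\tau)u_i(\tau)$ give~\eqref{eq:EL} with $\nu=1$. Now apply Proposition~\ref{pro:constraints}.

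(ii) As in~\cite[\S7.2]{YGY}, take a unit vector $v\in\ker(X)$, and put $g(Z):=v^\top Zv$. Then $g(\phi(c(\tau)))=\|c(\tau)^\top v\|^2=O(\tau^2)$ for every arc $c$ at $R$.

Write $X=R_0R_0^\top$ with $R_0\in\R^{n\times s}$ and $s=\rank(X)<r$. The differential of $R'\mapsto R'R'^\top$ has the same image at $R_0$ as at $R$. By the implicit function theorem, there is a smooth curve $R_0(t)$ through $R_0$ with $\gamma(t):=R_0(t)R_0(t)^\top+tvv^\top\in\K$. This is an arc in $\M\cap\K$, and $g(\gamma(t))=t+O(t^2)$. Lemma~\ref{lem:lower} applies with $\nu=2$.
\end{proof}

For affine constraints, LICQ is the surjectivity in (ii). The case $k=2$, together with the last assertion of Proposition~\ref{pro:constraints}, therefore gives~\cite[Theorem~6]{YGY}. The lift of $\gamma(\tau^2)$ in (i) can also be obtained from the analytic lifting theorem for compact groups in~\cite{AKLM}.

\subsection{Tree tensor networks}\label{sec:tree}
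We keep the notation of section~\ref{sec:tensorsets} and put $r_o:=1$. For a family of matrices $M_u$, we abbreviate $M_{[v]}:=I_{n_v}\otimes\bigotimes_{u\in\mathrm{ch}(v)}M_u$. A point $G\in\W$ consists of one \emph{core} for each vertex, which is a linear map
\[
G_v:\R^{r_v}\to\R^{n_v}\otimes\bigotimes_{u\in\mathrm{ch}(v)}\R^{r_u}.
\]
The network is contracted from the leaves to the root by
\[
\Phi_v:=\Phi_{[v]}G_v:\R^{r_v}\to\E_v,\qquad\phi(G):=\Phi_o\in\E .
\]
It is standard that $\phi(\W)=\MT$.

If $e$ is the edge from $v$ to its parent, we write $r_e:=r_v$, $X_{(e)}:=X_{(v)}$ and $s_e=s_v:=\rank(X_{(e)})$. Viewed as a tensor, a core has one mode of size $r_e$ for each edge $e$ at its vertex. We need three notions.
\begin{itemize}
\item A point $G$ with $\phi(G)=X$ is \emph{balanced} if, for each edge $e$, both adjacent cores have mode-$e$ rank $s_e$, the least possible value. Every $X\in\MT$ has a balanced preimage, namely a minimal representation padded with zeros.
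\item An edge is \emph{deficient} if $s_e<r_e$. Delete all other edges from $T$, and let $\nu(X)$ be the largest number of vertices in a component of the resulting forest.
\item The ranks are \emph{admissible} if $r_e\le n_v\prod_{e'\ni v,\,e'\ne e}r_{e'}$ for each edge $e$ and each endpoint $v$ of $e$. If this fails, then $r_e$ can be lowered without changing $\MT$.
\end{itemize}

\begin{theorem}\label{thm:tree}
Let $G$ be balanced, let $X=\phi(G)$ and $\nu=\nu(X)$, and let $k\ge1$.
\begin{itemize}
\item[\textup{(i)}] Property~\eqref{eq:EL} holds at $G$. Hence \imp{\nu k}{k} holds at $G$, also in the presence of a constraint satisfying Assumption~\ref{ass:K}.
\item[\textup{(ii)}] If the ranks are admissible, then $(\W,\phi)$ satisfies \imp{p}{k} at $G$ if and only if $p\ge\nu k$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

The order thus depends on where the deficient edges lie. A tensor train of any length satisfies \imp{2k}{k} at a balanced point if no two deficient edges are adjacent. If all edges of a train with $d$ cores are deficient, the required order is $dk$.

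\subsection{The LR parameterization}
For $\phi(L,R)=LR^\top$ on $\R^{m\times r}\times\R^{n\times r}$, being balanced means $\rank(L)=\rank(R)=\rank(LR^\top)$. Here we can also treat all other points.

\begin{theorem}\label{thm:LR}
Let $r<\min\{m,n\}$, $X=LR^\top$ and $s=\rank(X)$. The following hold at $(L,R)$.
\begin{itemize}
\item[\textup{(i)}] If $s=r$, then \imp{p}{k} holds if and only if $p\ge k$.
\item[\textup{(ii)}] If $\rank(L)=\rank(R)=s<r$, then \imp{p}{k} holds if and only if $p\ge2k$.
\item[\textup{(iii)}] Otherwise, \imp{p}{k} holds if and only if $k=1$ and $p\ge2$. Moreover, there is a quadratic $f$ for which $(L,R)$ is a local minimizer of $f\circ\phi$ while $X$ is not second-order stationary.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are Theorem~\ref{thm:tree} for a single edge. In (iii) we have $s<r$. The property \imp{2}{1} holds at every point~\cite[Proposition~2.8]{LKB25}, and \imp{1}{1} fails by Remark~\ref{rem:universal}. It remains to construct $f$.

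After transposition, we may assume that $\rank(L)>s$. Let $X=U\Sigma V^\top$ be a compact SVD. Some column $l$ of $L$ satisfies $b:=U_\bot^\top l\ne0$. Since $r<m$, there is a matrix $J$ of rank $r-s$ and norm one with $b\notin\range(J)$. Put $\eta:=U_\bot JV_\bot^\top$.

Suppose that $(L_i,R_i)\to(L,R)$ and $L_iR_i^\top=X+t_i\eta+o(t_i)$ with real $t_i\ne0$. Let $l_i$ be the column of $L_i$ that corresponds to $l$. The matrix $[L_iR_i^\top\ \ l_i]$ has rank at most $r$. In the bases $[U\ U_\bot]$ and $[V\ V_\bot]$, its leading $s\times s$ block tends to $\Sigma$, and the Schur complement of this block is $[t_iJ+o(t_i)\ \ b+o(1)]$. For large $i$, the complement has rank at least $r-s+1$, a contradiction.

Thus neither $\eta$ nor $-\eta$ is a limiting direction of $L'R'^\top-X$ as $(L',R')\to(L,R)$. Consequently, there is $\theta<1$ such that
\[
f(Z):=\theta\|Z-X\|^2-\langle\eta,Z-X\rangle^2
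\]
satisfies $f\circ\phi\ge0$ near $(L,R)$. However, $X+t\eta\in\Mr$ and $f(X+t\eta)=-(1-\theta)t^2$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}
We have computed the tangent sets of every order to the low-rank sets, characterized the linear transfer of stationarity by lifting of arcs, and found the exact orders for the standard factorizations. Two questions remain.

\emph{Unbalanced tensor networks.} For matrices, Theorem~\ref{thm:LR} covers every point. For larger trees, Theorem~\ref{thm:tree} covers a preimage of every tensor, but only the balanced preimages. We do not know the exact orders at the other ones.

\emph{Networks with cycles.} Our proofs use the fact that each edge separates the network. It is not clear which quantity should replace $\nu(X)$ for tensor rings or for the canonical polyadic format.

\appendix

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}
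We prove that (iii) implies (i). The idea is to build a polynomial objective that is negative only in a thin region around the given arc. Any descent arc in $\Mb$ must then follow that arc.

Identify $\E$ with $\R^q$ so that $X=0$, and fix $\gamma$ and $N$. If $\gamma$ is flat, the constant arc satisfies~\eqref{eq:lift}. Assume that it is not flat. We are free to increase $N$.

\paragraph{Step 1: normalization of the arc.}
Suppose that $\gamma=\beta\circ\psi$ for $t\ge0$, where $\beta$ is an arc and $\psi(t)=t^du(t)$, with $d\ge1$, $u$ smooth and $u(0)>0$. Then $\psi(\tau^\mu)=\sigma(\tau)^\mu$ for the smooth function $\sigma(\tau):=\tau^du(\tau^\mu)^{1/\mu}$. If $c$ satisfies~\eqref{eq:lift} for $\beta$, then $c\circ\sigma$ satisfies it for $\gamma$. So we may replace $\gamma$ by $\beta$.

We use this twice. First, by a linear change of coordinates and a change of parameter with $d=1$, we make the first component of $\gamma$ a pure power of $t$. Second, let $d$ be the greatest common divisor of the exponents in the Taylor series $\hat\gamma$ of $\gamma$. By Borel's lemma, $\gamma(t)=b(t^d)+e(t)$ with $b$ smooth and $e$ flat. The curve $\beta(t):=b(t)+e(|t|^{1/d})$ is smooth, and $\gamma(t)=\beta(t^d)$ for $t\ge0$.

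We may therefore assume that $\hat\gamma_1=t^a$ for some $a\ge1$, and that the exponents in $\hat\gamma$ have greatest common divisor one.

\paragraph{Step 2: recovering the parameter.}
The field extension $\mathbb C((t))\supseteq\mathbb C((t^a))$ is Galois, with automorphisms $t\mapsto\omega t$, where $\omega^a=1$. By Step~1, only the identity fixes every component of $\hat\gamma$. These components therefore generate the extension, and $t$ is a polynomial in them with coefficients in $\mathbb C((t^a))$. Taking real parts and clearing poles, we get
\[
t\,\hat\gamma_1^{\,j}=H(\hat\gamma)
\]
for an integer $j\ge0$ and a real formal power series $H$ in $q$ variables.

Increase $N$ so that $N\ge a$ and (iii) applies to all $k\ge N$. Let $h$ be the truncation of $H$ at degree $ja+N$, and put $\theta(x):=h(x)/x_1^j$. Then
\begin{equation}\label{eq:theta}
\theta(\gamma(t))=t+O(t^{N+1}).
\end{equation}

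\paragraph{Step 3: the objective.}
Let $\bar\gamma$ be the $N$-jet of $\gamma$. Since $a\le N$, there is $\delta\in(0,1)$ such that $\|\bar\gamma(t)\|\ge2t^{N+1/2}$ on $[0,\delta]$. With $M:=j(N+1)+1$, define
\[
f(x):=x_1^{2M}\Big(\|x-\bar\gamma(\theta(x))\|^2-\theta(x)^{2N+1}\big(1-\theta(x)/\delta\big)\Big).
\]
This is a polynomial, and it vanishes where $x_1=0$. By~\eqref{eq:theta},
\[
f(\gamma(t))=-t^k+o(t^k),\qquad k:=2Ma+2N+1 .
\]
So $X$ is not stationary of order $k$. By (iii), $Y$ is not stationary of order $(\nu+1)k-1$. Since $f\circ\phi$ is smooth, there is an arc $c$ in $\Mb$ at $Y$ such that $x(\tau):=\phi(c(\tau))$ satisfies
\begin{equation}\label{eq:descent}
f(x(\tau))=-\kappa\tau^l+o(\tau^l),\qquad\kappa>0,\quad l<(\nu+1)k .
\end{equation}

\paragraph{Step 4: the descent arc is a lift.}
For small $\tau>0$ we have $f(x(\tau))<0$. Hence $x_1(\tau)\ne0$, and $\vartheta(\tau):=\theta(x(\tau))$ satisfies
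\begin{equation}\label{eq:horn}
0<\vartheta<\delta,\qquad\|x-\bar\gamma(\vartheta)\|<\vartheta^{N+1/2},\qquad|f(x)|\le x_1^{2M}\vartheta^{2N+1}.
\end{equation}
The first two inequalities give $\|x\|\ge\vartheta^{N+1/2}$, so $\vartheta(\tau)\to0$. The third, with~\eqref{eq:descent}, bounds both $|x_1|$ and $\vartheta$ from below by powers of $\tau$. Thus the smooth functions $x_1$ and $h\circ x=x_1^j\vartheta$ are not flat. It follows that $\vartheta(\tau)=\tau^\mu u(\tau)$, with an integer $\mu\ge1$ and a smooth $u$ such that $u(0)>0$.

After a smooth change of the parameter of $c$, which leaves $l$ unchanged, we have $\vartheta(\tau)=\tau^\mu$. The second inequality in~\eqref{eq:horn} now gives~\eqref{eq:lift}. In particular, $x_1(\tau)=O(\tau^{\mu a})$, because $a\le N$. The third inequality then gives $f(x(\tau))=O(\tau^{\mu k})$. By~\eqref{eq:descent}, $\mu k\le l<(\nu+1)k$, and so $\mu\le\nu$. \qed

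\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\subsection{Normal form of a balanced point}
For an edge $e$, let $L_e$ and $R_e$ be the contractions of the cores on its two sides, so that $X_{(e)}=L_eR_e^\top$. Let $\mathcal A_e,\mathcal B_e\subseteq\R^{r_e}$ be the spans of the mode-$e$ fibers of the two adjacent cores. They have dimension $s_e$, and they contain the rows of $L_e$ and $R_e$, respectively. Since $L_eR_e^\top$ has rank $s_e$, the Euclidean pairing of $\mathcal A_e$ with $\mathcal B_e$ is nondegenerate. Hence $\R^{r_e}=\mathcal A_e\oplus\mathcal B_e^\bot$.

Choose an invertible $M$ that maps these summands onto $\R^{s_e}\times\{0\}$ and $\{0\}\times\R^{r_e-s_e}$. Then $M^{-\top}\mathcal B_e=\R^{s_e}\times\{0\}$. Multiplying the two cores in mode $e$ by $M$ and $M^{-\top}$ is a linear automorphism of $\W$. It preserves $\phi$ and the spans on the other edges.

We may therefore assume that each core vanishes whenever its index on some edge $e$ exceeds $s_e$. Put $\Pi_e=\Pi_v:=\Diag(I_{s_v},0)\in\R^{r_v\times r_v}$ for the edge $e$ above $v$, and $\Pi_o:=1$. The assumption reads
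\begin{equation}\label{eq:padded}
G_v=\Pi_{[v]}G_v\Pi_v\qquad\text{for all}\ v .
\end{equation}

\subsection{Proof of part (i)}
Let $\gamma$ be an analytic arc in $\MT$ at $X$. We first lift it through some preimage of $X$, and then move the starting point to $G$ by a singular rescaling.

\paragraph{Step 1: an analytic lift.}
For $v\ne o$, write $\gamma_{(v)}$ as in~\eqref{eq:smith}. It has $s_v$ zero exponents and $\varrho_v$ finite exponents, with $s_v\le\varrho_v\le r_v$. Let $P_v(t)$ consist of the first $\varrho_v$ columns of $P(t)$, followed by $r_v-\varrho_v$ zero columns.

The first $s_v$ columns of $P_v(0)$ form a basis of $\range(X_{(v)})$. So do those of $\Phi_v$, because $\Phi_v=\Phi_v\Pi_v$ and $\range(X_{(v)})\subseteq\range(\Phi_v)$. After multiplying these columns of $P_v$ by a constant invertible matrix, we have
\[
P_v(0)\Pi_v=\Phi_v .
\]
This also holds at the root if we set $P_o:=\gamma$.

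For $u\ne o$, the matrix $P_u(t)$ has constant rank. Thus $P_u^\dagger$ is analytic, and $P_u^\dagger P_u=\Diag(I_{\varrho_u},0)$. For small $t\ne0$, the range of $P_u(t)$ is that of $\gamma_{(u)}(t)$. So $\gamma(t)$ is fixed by the projector $P_uP_u^\dagger$ acting on the factor $\E_u$. Applying this to the children of $v$ gives $\range(P_v(t))\subseteq\range(P_{[v]}(t))$.

The analytic cores $\Gamma_v:=P_{[v]}^\dagger P_v$ therefore satisfy $P_v=P_{[v]}\Gamma_v$, also at $t=0$ by continuity. Hence $\phi(\Gamma(t))=\gamma(t)$. Moreover, by~\eqref{eq:padded},
\begin{equation}\label{eq:start}
\Gamma_v(0)\Pi_v=P_{[v]}(0)^\dagger\Phi_{[v]}G_v=P_{[v]}(0)^\dagger P_{[v]}(0)\Pi_{[v]}G_v=G_v .
\end{equation}

\paragraph{Step 2: rescaling.}
Let $\nu_v\le\nu$ be the number of vertices that can be reached from $v$ by descending along deficient edges, including $v$ itself. For $\tau\ne0$, define
\[
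D_v(\tau):=\Pi_v+\tau^{\nu_v}(I-\Pi_v),\qquad c_v(\tau):=D_{[v]}(\tau)^{-1}\,\Gamma_v(\tau^\nu)\,D_v(\tau).
\]
The factors $D_v$ cancel in the contraction, and $D_o=1$. So $\phi(c(\tau))=\gamma(\tau^\nu)$.

If the edge above $u$ is not deficient, then $D_u=I$. The numbers $\nu_u$ of the remaining children of $v$ add up to $\nu_v-1$. Hence $D_{[v]}^{-1}$ has a pole of order at most $\nu_v-1$. By~\eqref{eq:start} and~\eqref{eq:padded},
\[
\Gamma_v(\tau^\nu)D_v(\tau)=G_v+O(\tau^{\nu_v}),\qquad D_{[v]}(\tau)^{-1}G_v=G_v .
\]
Therefore $c_v(\tau)=G_v+O(\tau)$, and $c$ extends analytically with $c(0)=G$. This proves~\eqref{eq:EL}. The rest of (i) is Proposition~\ref{pro:constraints}. \qed

\subsection{Proof of part (ii)}
By (i), it suffices to find a function $g$ as in Lemma~\ref{lem:lower}. If $\nu=1$, then $X\ne0$, and we use $g(Z)=\langle X,Z-X\rangle$ with the arc $(1+t)X$. If $X=0$, then $G=0$ and $\phi$ is homogeneous of degree $\nu$. We then use $g=\langle\eta,\cdot\rangle$ with the arc $t\eta$, for any nonzero $\eta\in\MT$.

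Now let $X\ne0$ and $\nu\ge2$. Let $S$ be a component with $\nu$ vertices in the forest of deficient edges. We construct an analogue of the Schur complement that involves all edges of $S$ at once. Its individual terms are interpolation formulas of the kind used in cross approximation~\cite{OT}.

\paragraph{Step 1: a mapping that vanishes to order $\nu$.}
For each edge $e$ of $S$, fix orthonormal bases $U_e$ and $V_e$ of the column and row spaces of $X_{(e)}$. The matrix $C_e(Z):=U_e^\top Z_{(e)}V_e$ is invertible for $Z$ near $X$. For $G'$ near $G$, put $Z=\phi(G')$, and let $L_e$ and $R_e$ now be the contractions of $G'$. Define
\[
\Theta_e(G'):=(R_e^\top V_e)\,C_e(Z)^{-1}\,(U_e^\top L_e)\in\R^{r_e\times r_e}.
\]
Since $C_e(Z)=(U_e^\top L_e)(R_e^\top V_e)$, this is an idempotent matrix of rank $s_e$, and it depends smoothly on $G'$. By~\eqref{eq:padded}, $\Theta_e(G)$ is supported in the leading $s_e\times s_e$ block. Hence $\Theta_e(G)=\Pi_e$.

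To \emph{insert} a matrix $M$ on the edge $e$ means to contract the two adjacent cores through $M$. This changes $L_eR_e^\top$ into $L_eMR_e^\top$. Let $F$ be a set of edges of $S$, and insert $\Theta_e(G')$ into the network $G'$ on every $e\in F$. We claim that the result is $\Psi_F(Z)$ for a smooth mapping $\Psi_F$, defined near $X$, that does not depend on $G'$.

Indeed, the edges in $F$ cut $T$ into pieces. Attach each of the factors $R_e^\top V_e$ and $U_e^\top L_e$ to the piece next to it. Such a factor is the entire part of $G'$ on the far side of $e$, contracted with the fixed matrix $V_e$ or $U_e$. A piece and the far sides of its boundary edges together contain each vertex of $T$ exactly once. So the piece with its attached factors equals $Z$ contracted with fixed matrices on disjoint groups of modes, which is a linear function of $Z$. The pieces are joined through the matrices $C_e(Z)^{-1}$. This proves the claim.

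Define
\[
\Psi:=\sum_F(-1)^{|F|}\,\Psi_F,
\]
where $F$ runs over all sets of edges of $S$. For a single edge, $\Psi(Z)=Z-ZV(U^\top ZV)^{-1}U^\top Z$.

By multilinearity, $\Psi(\phi(G'))$ is the network $G'$ with $I-\Theta_e(G')$ inserted on every edge of $S$. Since $I-\Theta_e=(I-\Theta_e)^2$, we can absorb one copy of this matrix into each of the two adjacent cores. Call the resulting cores $\tilde G_v(G')$, for $v\in S$. Each $v\in S$ lies on an edge of $S$, so $\tilde G_v(G)=0$ by~\eqref{eq:padded}. The network thus contains $\nu$ cores of size $O(\|G'-G\|)$, and
\begin{equation}\label{eq:vanish}
\Psi(\phi(G'))=O(\|G'-G\|^\nu).
\end{equation}

\paragraph{Step 2: a tangent direction detected by $\Psi$.}
Let $v\in S$. The edges at $v$ that are not in $S$ are not deficient. On such an edge $e$, the contraction of $G$ on the far side therefore has full column rank $r_e$. Attaching these contractions defines an injective linear map $\Lambda_v$ on $\R^{n_v}\otimes\bigotimes_{e\ni v,\,e\notin S}\R^{r_e}$. Choose a nonzero $\xi_v$ in this space.

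If $v$ is a leaf of $S$, lying on the edge $e$ of $S$, we choose $\xi_v$ more carefully. The map $\Lambda_v$ takes values in the tensor space on $v$'s side of $e$. By admissibility, its rank is at least $r_e>s_e$. So we can require $\Lambda_v\xi_v$ to be orthogonal to the $s_e$ columns of $U_e$ or $V_e$, whichever belongs to that side.

For $v\in S$, let the core $\Delta_v$ be the tensor product of $\xi_v$ with the last unit vector of $\R^{r_e}$ for each edge $e$ of $S$ at $v$. For $v\notin S$, let $\Delta_v:=0$. Put $G(\tau):=G+\tau\Delta$. By~\eqref{eq:padded}, a core of $G$ and a core of $\Delta$ contract to zero along any edge of $S$. Since $S$ is connected,
\[
\phi(G(\tau))=X+\tau^\nu\eta,\qquad\eta:=\bigotimes_{v\in S}\Lambda_v\xi_v\ne0 .
\]
In particular, $X+t\eta$ is an arc in $\MT$.

For the same reason, each edge $e$ of $S$ satisfies $L_e(G(\tau))=L_e(G)+\tau^dL_e'$ for a constant matrix $L_e'$, where $d$ is the number of vertices of $S$ on that side. If $d=1$, the endpoint of $e$ on that side is a leaf of $S$, and our choice of $\xi_v$ gives $U_e^\top L_e'=0$. In every case, $U_e^\top L_e$ changes by $O(\tau^2)$, and so does $R_e^\top V_e$. Hence $\Theta_e(G(\tau))=\Pi_e+O(\tau^2)$.

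It follows that $\tilde G_v(G(\tau))=\tau\Delta_v+O(\tau^2)$ for $v\in S$, and therefore
\[
\Psi(X+\tau^\nu\eta)=\tau^\nu\eta+O(\tau^{\nu+1}).
\]
Thus $\mathrm D\Psi_X[\eta]=\eta$. By~\eqref{eq:vanish}, the function $g:=\langle\eta,\Psi(\cdot)\rangle$ satisfies the hypotheses of Lemma~\ref{lem:lower}. \qed

\begin{thebibliography}{AKLM00}\small
\bibitem[AKLM00]{AKLM} D.~Alekseevsky, A.~Kriegl, M.~Losik and P.~W. Michor. Lifting smooth curves over invariants for representations of compact Lie groups. \emph{Transform. Groups} 5 (2000).
\bibitem[Art68]{Art} M.~Artin. On the solutions of analytic equations. \emph{Invent. Math.} 5 (1968).
\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[BM03]{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95 (2003).
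\bibitem[BS00]{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem[CAVD13]{CAVD} T.~P. Cason, P.-A. Absil and P.~Van Dooren. Iterative methods for low rank approximation of graph similarity matrices. \emph{Linear Algebra Appl.} 438 (2013).
\bibitem[CGT18]{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization. \emph{Found. Comput. Math.} 18 (2018).
\bibitem[Doc13]{Doc} R.~Docampo. Arcs on determinantal varieties. \emph{Trans. Amer. Math. Soc.} 365 (2013).
\bibitem[FG22]{FG} A.~Frandsen and R.~Ge. Optimization landscape of Tucker decomposition. \emph{Math. Program.} 193 (2022).
\bibitem[FWBH26]{FWBH} Z.~Furman, S.~W\"aldchen, Y.~Bei and L.~Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
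\bibitem[GLR05]{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem[GPY23]{GPY} B.~Gao, R.~Peng and Y.-x. Yuan. Low-rank optimization on Tucker tensor varieties. arXiv:2311.18324.
\bibitem[Gra10]{Gra} L.~Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).
\bibitem[HLB20]{HLB} W.~Ha, H.~Liu and R.~F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30 (2020).
\bibitem[HMB26]{HMB} Habib, Musat and Boumal. Work on the sphere-to-simplex parameterization, 2026. Cited here as described in \cite[\S7.2]{YGY}.
\bibitem[Kut18]{Kut} B.~Kutschan. Tangent cones to tensor train varieties. \emph{Linear Algebra Appl.} 544 (2018).
\bibitem[LKB23]{LKB23} E.~Levin, J.~Kileel and N.~Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. \emph{Math. Program.} 199 (2023).
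\bibitem[LKB25]{LKB25} E.~Levin, J.~Kileel and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Math. Program.} 209 (2025).
\bibitem[LMR09]{LMR} M.~Losik, P.~W. Michor and A.~Rainer. A generalization of Puiseux's theorem and lifting curves over invariants. arXiv:0904.2068.
\bibitem[MS74]{MS} G.~Marsaglia and G.~P.~H. Styan. Equalities and inequalities for ranks of matrices. \emph{Linear Multilinear Algebra} 2 (1974).
\bibitem[OT10]{OT} I.~Oseledets and E.~Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.} 432 (2010).
\bibitem[Rel69]{Rel} F.~Rellich. \emph{Perturbation Theory of Eigenvalue Problems}. Gordon and Breach, 1969.
\bibitem[SU15]{SU} R.~Schneider and A.~Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality. \emph{SIAM J. Optim.} 25 (2015).
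\bibitem[VDDV79]{VDDV} P.~Van Dooren, P.~Dewilde and J.~Vandewalle. On the determination of the Smith--Macmillan form of a rational matrix from its Laurent expansion. \emph{IEEE Trans. Circuits Syst.} 26 (1979).
\bibitem[YGY25]{YGY} Y.~Yang, B.~Gao and Y.-x. Yuan. Variational analysis of determinantal varieties. arXiv:2511.22613, revised version.
\end{thebibliography}

\end{document}
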